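# Monotone Message Passing, MAP Estimation and Strongly Perfect Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum a posteriori (MAP) problem for a graphical model can be written as a maximum weight stable set problem. When the resulting graph is perfect, a linear program with one constraint per clique solves it exactly. Foulds et al. (2011) propose a monotone message passing algorithm for this program, CD2MP. They prove that its fixed points are optimal for bipartite graphs and conjecture the same for all perfect graphs. We show that CD2MP is optimal for all weights if and only if the graph is *strongly* perfect, so the conjecture is false. On perfect graphs with clique number $\omega$, its worst-case error is exactly a factor of $\omega/2$. We then give a monotone message passing algorithm on the same variables that is optimal for every perfect graph. With $n$ nodes it reaches relative error $\varepsilon$ in $O(n^3\log(n/\varepsilon))$ sweeps, regardless of the weights and the number of cliques. For integer weights it recovers an exact MAP in polynomially many sweeps.

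## 1 INTRODUCTION

Finding the most probable configuration of a graphical model, known as the MAP problem, is NP-hard (Shimony, 1994). Many practical solvers therefore minimize an upper bound obtained from a linear programming (LP) relaxation, using local updates that can be read as messages. Monotone solvers are especially convenient, since every iterate gives a valid bound and no update makes it worse. However, they can stop at a fixed point that is not optimal, even when the relaxation is tight (Kolmogorov, 2006).

Jebara (2009) converts a Markov random field into a *NAND MRF*, for which MAP estimation is a stable set problem, and observes that the clique relaxation is tight when the graph is perfect. Foulds et al. (2011) show that the standard monotone algorithms can still fail on these models. They obtain optimality from a subgradient method, which is not monotone. They also introduce a monotone algorithm, CD2MP, and prove that its fixed points are dual optimal for perfect graphs with clique number two. They conjecture that the restriction on the clique number is unnecessary. We give the required background in Section 2 and review CD2MP in Section 3.

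In this paper we settle the conjecture and supply an algorithm with the guarantee it asks for. Section 4 extends the theorem of Foulds et al. (2011) from bipartite graphs to all strongly perfect graphs, and shows that it extends to no other graph. There we also prove that the iterates of CD2MP converge, and find their worst-case error on perfect graphs. Section 5.1 reviews existing ways of avoiding suboptimal fixed points. Section 5.2 introduces a monotone algorithm that converges geometrically on every perfect graph, at a rate depending only on the number of nodes. To our knowledge, it is the first message passing algorithm for the clique relaxation that provably finds the MAP on all perfect graphs in a number of sweeps polynomial in the number of nodes and the bit length of the weights. Section 6 closes with a discussion.

## 2 BACKGROUND

We begin with two classes of graphs, and then describe the model and its relaxation.

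### 2.1 Perfect and Strongly Perfect Graphs

Let $G$ be a graph with $n$ nodes, and let $G[T]$ denote the subgraph induced by a set $T$. The letters $a,b,c$ always denote maximal cliques of $G$. For a vector $x$ indexed by nodes we write $x(T)=\sum_{i\in T}x_i$.

A graph is *perfect* if the chromatic number of each induced subgraph equals its clique number. Chvátal (1975) shows that $G$ is perfect if and only if

$$\{x\ge 0:\ x(c)\le 1\text{ for all }c\}$$

is the convex hull of the incidence vectors of its stable sets. For a perfect graph, each point $x$ of this polytope therefore gives the marginals of a random stable set $S$, meaning that $\Pr(i\in S)=x_i$.

A graph is *strongly perfect* if each nonempty induced subgraph has a stable set that meets all maximal cliques of that subgraph (Berge and Duchet, 1984). Such graphs are perfect. They include bipartite graphs, comparability graphs, chordal graphs and complements of chordal graphs. More generally, they include perfectly orderable graphs (Chvátal, 1984) and Meyniel graphs (Ravindra, 1982).

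### 2.2 NAND Markov Random Fields

A NAND MRF (NMRF) has a binary variable and a weight $f_i\ge0$ at each node. Each edge forbids its two variables from both being one. A MAP is thus a stable set $S$ maximizing $f(S)$, and we write $f^*$ for its weight.

Let $A$ be the incidence matrix of maximal cliques against nodes. The clique constrained LP (CC_LP) maximizes $f^Tx$ subject to $Ax\le\mathbf 1$ and $x\ge0$. Its dual is

$$\min_{y\ge0}\ D(y)=\sum_c y_c\qquad\text{s.t.}\qquad \sigma_i:=\sum_{c\ni i}y_c-f_i\ \ge\ 0\quad\text{for all }i. \tag{1}$$

We call $\sigma_i$ the *slack* of node $i$, and call the node *tight* if $\sigma_i=0$. A feasible $y$ is *strictly feasible* if all slacks are positive; some $y_c$ may still be zero. For perfect graphs the optimum of (1) is $f^*$.

A stable set $S$ meets each clique at most once, so

$$D(y)-f(S)=\sum_{i\in S}\sigma_i+\sum_{c:\,c\cap S=\emptyset}y_c. \tag{2}$$

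For feasible $y$, every term on the right is nonnegative.

## 3 SOLVING MAP USING PAIRS OF CLIQUES

CD2MP minimizes (1) over two overlapping cliques at a time. In Sections 3 and 4 we assume that $G$ is connected and not complete, so that every maximal clique overlaps another. This loses nothing, since components can be solved separately and complete components are trivial.

For distinct overlapping cliques $a$ and $b$, define

$$h_i=\max\Big\{0,\ f_i-\sum_{c\ni i,\ c\ne a,b}y_c\Big\},\qquad s_a=\max_{i\in a\setminus b}h_i,\quad s_b=\max_{i\in b\setminus a}h_i,\quad q=\max_{i\in a\cap b}h_i.$$

The update of Foulds et al. (2011) is

$$y_a\leftarrow\max\{s_a,\tfrac12(s_a-s_b+q)\},\qquad y_b\leftarrow\max\{s_b,\tfrac12(s_b-s_a+q)\}. \tag{3}$$

A *run* starts from any $y\ge0$ and updates every overlapping pair infinitely often, in any order. A *fixed point* is a vector that no update changes. An update satisfies the constraints of all nodes in $a\cup b$ and leaves the other slacks alone. Hence every fixed point is feasible, and every run becomes feasible and stays so.

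Foulds et al. (2011) prove that a fixed point is optimal if no two tight nodes are adjacent (their Theorem 5.1), or if $G$ is perfect with clique number two, that is, bipartite (their Theorem 5.2). Their conjecture for all perfect graphs rests on experiments with six families of random graphs.

It will help to express (3) through the slacks. For feasible $y$, let

$$u=\min\Big\{y_a,\min_{i\in a\setminus b}\sigma_i\Big\},\qquad v=\min\Big\{y_b,\min_{i\in b\setminus a}\sigma_i\Big\},\qquad r=\min\Big\{y_a+y_b,\min_{i\in a\cap b}\sigma_i\Big\},$$

and let $p=\min\{u+v,r\}$. Then $s_a=y_a-u$, $s_b=y_b-v$ and $q=y_a+y_b-r$. Substituting in (3) gives

$$y_a\leftarrow y_a-\frac{u-v}{2}-\frac p2,\qquad y_b\leftarrow y_b+\frac{u-v}{2}-\frac p2. \tag{4}$$

The objective falls by $p$. A feasible $y$ is a fixed point if and only if $u=v$ and $p=0$ for every pair. In particular, a feasible $y$ at which all nodes are tight is a fixed point.

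## 4 CD2MP IS OPTIMAL EXACTLY FOR STRONGLY PERFECT GRAPHS

We first give two examples on which the conjecture fails, and then identify the graphs for which it holds.

### 4.1 Counterexamples

Coordinate methods have long been known to stall on the dual of the assignment problem (Bertsekas, 1988), and our first example is of this kind. For $2\le k\le\omega$, arrange $k\omega$ nodes of weight one in $k$ rows and $\omega$ columns. Join two nodes when they share a row or a column. The resulting graph $H_{k,\omega}$ is the line graph of $K_{k,\omega}$, so it is perfect. Its maximal cliques are the rows and columns, its clique number is $\omega$, and $f^*=k$. Let $\bar y$ equal one on the columns and zero on the rows. All nodes are tight, so $\bar y$ is a fixed point, and $D(\bar y)=\omega$.

For $k=2$, CD2MP reaches $\bar y$ from $y=0$. Let $a$ be the first row, and let $b$ run through the columns in order. Before the last column we have $s_a=s_b=q=1$, and (3) sets $y_a=y_b=1$. At the last column $s_a=0$ and $s_b=q=1$, so (3) sets $y_a=0$ and $y_b=1$. On the six-node prism $H_{2,3}$, the algorithm therefore stops with value 3, although the optimum is 2.

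Larger blocks of bounded size do not remove the problem. Suppose $y\neq\bar y$ is feasible and $D(y)\le D(\bar y)$. Some column must have decreased. Let $\theta$ be the largest decrease of a column. Every row must then have risen by at least $\theta$, so at least $k$ columns have decreased. Thus no feasible monotone update of fewer than $2k$ coordinates can leave $\bar y$.

Suboptimal fixed points also exist without ties among the weights. Let $G$ be the complement of the cycle on $\mathbb Z_8$, which is perfect. Its maximal cliques include $\{0,2,4,6\}$ and all sets $\{i,i+2,i+5\}$ and $\{i,i+3,i+5\}$. Suppose $Az=\beta\mathbf 1$. Comparing the two triples gives $z_{i+2}=z_{i+3}$, so $z$ is constant. Comparing cliques of sizes three and four then gives $z=0$ and $\beta=0$.

It follows that $A$ has rank eight and that no stable set meets every maximal clique. By the first fact, $\{A^Ty:y>0\}$ is a nonempty open set of positive weight vectors. For $f=A^Ty$ in this set, all nodes are tight, so $y$ is a fixed point. By the second fact and (2), $D(y)>f^*$.

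### 4.2 Properties of CD2MP

When the minimizer over a pair is not unique, CD2MP chooses the midpoint of the minimizers. This is an instance of the relative interior rule of Werner et al. (2020). Dlask and Werner (2020) give a class of LPs that single-coordinate updates solve under this rule, with combinatorial examples that reduce to maximum flow. For pairs of cliques, the rule has the following graph-theoretic consequence.

**Lemma 4.1.** *Let $y$ be a fixed point and $T$ its set of tight nodes. If $y_a>0$, then $a\cap T$ is a nonempty maximal clique of $G[T]$.*

*Proof.* Take any clique overlapping $a$. For this pair $p=0$, so $u=0$ or $r=0$. Since $y_a>0$, either case requires a tight node in $a$.

Now suppose that some $j\in T\setminus a$ is adjacent to all of $a\cap T$. Choose a maximal clique $b$ containing $(a\cap T)\cup\{j\}$. It overlaps $a$. For the pair $a,b$ we have $u>0$, because $y_a>0$ and $a\setminus b$ has no tight node. We also have $v=0$, because $j\in b\setminus a$. This contradicts $u=v$. □

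A monotone objective does not by itself imply that the iterates converge, and midpoint rules can cycle on other problems (Voráček and Werner, 2024). To exclude this, we adapt the sorted energy function that those authors use for max-sum diffusion.

**Lemma 4.2.** *Every run of CD2MP converges to a fixed point.*

*Proof.* Start counting once the run is feasible, and let $D_0$ be the objective at that time. List all slacks $\sigma_i$ and all values $y_c$ in increasing order as $z_1\le\dots\le z_N$, and put $E=\sum_k2^{-k}z_k$. At each iterate the entries lie in $[0,D_0]$, and hence so does $E$.

Consider one update, with the cliques named so that $u\ge v$. By (4), it can be carried out by first shifting $w=(u-v)/2$ from $y_a$ to $y_b$, and then lowering both by $p/2$.

Perform the shift continuously. The entries that fall are $y_a$ and the slacks in $a\setminus b$. Those that rise are $y_b$ and the slacks in $b\setminus a$. After an amount $\theta<w$ has been shifted, the smallest rising entry is $v+\theta$ and the smallest falling entry is $u-\theta>v+\theta$. So on each interval where the sorted order is constant, the first moving entry is a rising one. If it has position $k$, then

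$$\frac{dE}{d\theta}\ \ge\ 2^{-k}-\sum_{l=k+1}^N2^{-l}=2^{-N}.$$

The lowering step changes each entry by at most $p$, so it changes $E$ by at most $p$. The whole update therefore changes $E$ by at least $2^{-N}w-p$.

Summing over all updates gives $\sum p\le D_0$, and hence $\sum w\le2^{N+1}D_0$. The iterates travel a finite distance, so they converge. Each update map is continuous and is applied infinitely often, so each fixes the limit. □

**Theorem 4.3.** *The following are equivalent.*

1. *$G$ is strongly perfect.*
2. *For all $f\ge0$, every fixed point $y$ of CD2MP has $D(y)=f^*$.*
3. *For all $f\ge0$, every run of CD2MP converges to a vector $y$ with $D(y)=f^*$.*

*Proof.* Statements 2 and 3 are equivalent, by Lemma 4.2 and because a run may start at a fixed point.

Suppose $G$ is strongly perfect, and let $y$ be a fixed point with tight set $T$. Choose a stable set $S\subseteq T$ meeting every maximal clique of $G[T]$, taking $S=\emptyset$ if $T$ is empty. By Lemma 4.1, $S$ meets every $c$ with $y_c>0$. Both sums in (2) vanish, so $D(y)=f(S)=f^*$.

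Conversely, assume statement 2, and let $T$ be any nonempty set of nodes. Set $y_c=1$ if $c\cap T$ is a maximal clique of $G[T]$, and $y_c=0$ otherwise. Set $f_i=\sum_{c\ni i}y_c$ for $i\in T$, and $f_i=0$ elsewhere. The nodes of $T$ are then tight. A node $i\notin T$ has $\sigma_i\ge y_c$ for every $c\ni i$.

We check that $y$ is a fixed point. A pair with $u=v=0$ is unchanged, so suppose by symmetry that $u>0$. Then $y_a=1$ and $a\cap T\subseteq b\cap T$. Maximality of $a\cap T$ gives $a\cap T=b\cap T$, and so $y_b=1$. Neither $a\setminus b$ nor $b\setminus a$ meets $T$, while $a\cap b$ does. Hence $u=v=1$ and $r=0$, and this pair is also unchanged.

Statement 2 now gives a stable set $S$ with $f(S)=D(y)$. Discarding nodes of weight zero, we may take $S\subseteq T$. By (2), $S$ meets every $c$ with $y_c=1$. Each maximal clique of $G[T]$ equals $c\cap T$ for some such $c$, so $S$ meets them all. □

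The theorem sorts the six families tested by Foulds et al. (2011). Trees, their complements and bipartite graphs are strongly perfect, so CD2MP is always optimal on them. The other families are complements of bipartite graphs, line graphs of bipartite graphs, and complements of those line graphs. All three contain the prism, which is both the line graph of $K_{2,3}$ and the complement of the six-cycle.

For the remaining perfect graphs, we can say exactly how large the error can be.

**Theorem 4.4.** *If $G$ is perfect with clique number $\omega$, every fixed point of CD2MP satisfies $D(y)\le\frac{\omega}{2}f^*$. For each $\omega\ge2$, equality is attained by a run started from $y=0$.*

*Proof.* Color $G[T]$ with $\omega$ colors, where $T$ is the tight set. Let $S_k$ consist of color class $k$ and all isolated nodes of $G[T]$. Each $S_k$ is stable.

Suppose $y_c>0$. By Lemma 4.1, either $c\cap T$ has at least two nodes, or it is a single isolated node of $G[T]$. In both cases $c$ meets at least two of the sets $S_k$. Equation (2) gives

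$$\omega f^*\ \ge\ \sum_{k=1}^\omega f(S_k)=\sum_{k=1}^\omega\ \sum_{c:\,c\cap S_k\ne\emptyset}y_c\ \ge\ 2D(y).$$

The run on $H_{2,\omega}$ in Section 4.1 attains equality. □

The case $\omega=2$ is Theorem 5.2 of Foulds et al. (2011).

## 5 ALGORITHMS

It remains to find a monotone message passing algorithm that works for all perfect graphs. The examples above suggest that it should keep away from points where constraints are tight. We first review methods in this spirit, and then introduce our own.

### 5.1 Smoothing and Other Convergent Methods

Sanghavi et al. (2009) add a logarithmic barrier with a fixed coefficient to the dual of the edge relaxation. Their algorithm recovers the MAP for bipartite graphs when it is unique. Haller and Savchynskyy (2024) apply entropy smoothing to the clique relaxation, prove convergence to the smoothed optimum, and compare cooling schedules empirically. For pairwise models, Lee et al. (2020) bound the number of smoothed updates by a polynomial in $1/\varepsilon$ and the magnitude of the potentials. Awerbuch and Khandekar (2009) solve packing and covering LPs with local rules that store only the current solution, again with polynomial dependence on $1/\varepsilon$. For exact MAP estimation, bounds of this form are exponential in the bit length of the weights.

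First-order LP solvers can achieve logarithmic dependence on $1/\varepsilon$. Their bounds assume total unimodularity (Hinder, 2023), which clique matrices of perfect graphs can lack, or involve a condition measure of the matrix (Cole et al., 2023). Finally, stable sets in perfect graphs can be found in polynomial time through the Lovász theta function (Grötschel et al., 1988). Ahmadi et al. (2026) give a walk counting version of this approach for the unweighted problem. These two algorithms use global matrix computations and do not pass messages on (1).

### 5.2 SBMP

Our algorithm moves weight toward cliques whose nodes have little slack. It lowers the objective only where too little weight can usefully be moved. We call it *slack balancing message passing* (SBMP). Like CD2MP, its state is just the vector $y$, and it has no temperature or step size schedule. Its one parameter is a constant

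$$0<\delta\le\frac1{128\,n}.$$

For strictly feasible $y$, define

$$g_c=\sum_{j\in c}\frac1{\sigma_j},\qquad \tau_i=\frac1{\max_{c\ni i}g_c},\qquad x_i=\frac{\tau_i}{\sigma_i}. \tag{5}$$

We call $g_c$ the *demand* for clique $c$, and $x_i$ the *belief* of node $i$.

To *visit* node $i$, choose a clique $b\ni i$ of largest demand and any step $\lambda\in[\tau_i/2,\tau_i]$. Call a clique $c\ni i$ *weak* if $g_c<(1-\delta)g_b$. Then perform one of two operations:

- **Transfer.** If the values $y_c$ of the weak cliques sum to at least $\delta\lambda/4$, remove a total of $\delta\lambda/4$ from them and add it to $y_b$.
- **Release.** Otherwise, remove a total of $\delta^3\lambda$ from the cliques containing $i$.

The amount removed may be divided among the eligible cliques in any way that keeps $y\ge0$. A release is always possible, since $\sum_{c\ni i}y_c\ge\sigma_i\ge\tau_i$. A transfer leaves $D(y)$ unchanged and a release lowers it, so SBMP is monotone. The freedom in $\lambda$ is there only to allow rounding. Table 1 lists the messages.

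| Sender | Receiver | Message | Meaning |
|---|---|---|---|
| Clique $c$ | Node $j\in c$ | $y_c$ | The cover that $c$ supplies |
| Node $j$ | Clique $c\ni j$ | $1/\sigma_j$ | How close $j$ is to being tight |
| Clique $c$ | Visited node $i\in c$ | $g_c$ | The total demand for $c$ |
| Visited node $i$ | Clique $c\ni i$ | Change in $y_c$ | The share of $c$ in the transfer or release |

*Table 1: The messages of SBMP. Each is a single number passed between a clique and one of its nodes.*

A *sweep* visits each node once. The order is arbitrary and may change between sweeps. Any strictly feasible starting point $y^0$ is allowed, and we put

$$R=\frac{D(y^0)}{\min_i\sigma_i(y^0)}.$$

In the *standard start*, we take a positive $F\ge\max_if_i$, begin with $y=0$, and let each node add $2F$ to one of its cliques. This gives $D(y^0)=2nF$ and $R\le2n$.

#### 5.2.1 Properties of SBMP

The demands are the partial derivatives of the barrier $B(y)=\sum_j\log\sigma_j$, the clique version of the one used by Sanghavi et al. (2009). A transfer resembles a pairwise Frank–Wolfe step on $B$ (Lacoste-Julien and Jaggi, 2015), and weighing a barrier against the objective is familiar from interior point methods (Karmarkar, 1984).

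Call a sweep *quiet* if it contains no transfer. We show that most sweeps are quiet, and that on a perfect graph each quiet sweep removes a fixed fraction of the gap $\Gamma=D(y)-f^*$.

**Lemma 5.1.** *Every visit preserves strict feasibility. A transfer raises $B$ by at least $\delta^2/16$. A release lowers $B$ by at most $2\delta^3$, and multiplies each slack by a factor in $[1-\delta^3,1]$.*

*Proof.* Let $\mu_c$ be the amount removed from $c$. Put $\mu=\sum_c\mu_c$ and $\kappa=\mu g_b$. The visit multiplies $\sigma_j$ by $1+\rho_j^+-\rho_j^-$, where $\rho_j^-=\sum_{c\ni j}\mu_c/\sigma_j$. Here $\rho_j^+=\mu/\sigma_j$ if the visit is a transfer and $j\in b$, and $\rho_j^+=0$ otherwise. We have

$$\sum_j\rho_j^-=\sum_c\mu_cg_c\le\kappa\le\delta/4,$$

so all slacks remain positive. We use $\log(1+\rho)\ge\rho-\rho^2$, which holds for $\rho\ge-1/2$.

In a transfer, $\kappa\in[\delta/8,\delta/4]$. Also $\sum_j\rho_j^+=\kappa$, and $\sum_j\rho_j^-\le(1-\delta)\kappa$ because only weak cliques lose weight. Since $\sum_j(\rho_j^+-\rho_j^-)^2\le2\kappa^2$, the barrier rises by at least $\kappa(\delta-2\kappa)\ge\delta^2/16$.

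In a release, $\kappa\le\delta^3$. Each $\rho_j^-$ is then at most $\delta^3$, and the barrier falls by at most $\kappa+\kappa^2\le2\delta^3$. □

**Lemma 5.2.** *At least $\frac34t-\frac{\log R}{8\delta^3}$ of the first $t$ sweeps are quiet.*

*Proof.* Suppose that $Q$ of them are quiet. Each of the others contains a transfer, which raises $B$ by at least $\delta^2/16\ge8n\delta^3$. The releases in any one sweep lower $B$ by at most $2n\delta^3$. No slack ever exceeds $D(y^0)$, so $B$ exceeds its initial value by at most $n\log R$. Therefore

$$8n\delta^3(t-Q)-2n\delta^3t\le n\log R,$$

which rearranges to the claim. □

The next lemma is where perfection is used. Its proof reduces a possibly exponential family of cliques to at most $n+1$ of them by counting dimensions. A similar count appears in the coloring algorithm of Grötschel et al. (1988).

**Lemma 5.3.** *Let $G$ be perfect. Evaluate $y$, $\tau$ and $x$ at the end of a quiet sweep, and let $\Theta=\sum_i\tau_i$. The sweep lowered $D$ by at least $\delta^3\Theta/2$. Moreover, there is a random stable set $S$ with marginals $x$ such that*

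$$\Pr\big(D(y)-f(S)\le4\Theta\big)>\tfrac12.$$

*Proof.* Fix a node $i$, and use primes for values just before its visit in this sweep. From then to the end of the sweep there are at most $n$ releases and no transfers. Since $(1-\delta^3)^n\ge1-\delta$, Lemma 5.1 gives $\sigma_j\le\sigma_j'\le\sigma_j/(1-\delta)$ for all $j$. We therefore have

$$y_c\le y_c',\qquad g_c'\le g_c,\qquad \tau_i\le\tau_i'\le\frac{\tau_i}{1-\delta}. \tag{6}$$

The release at $i$ removed at least $\delta^3\tau_i'/2\ge\delta^3\tau_i/2$. Summing over $i$ proves the first claim.

Call a clique $c$ *low* if $g_c\tau_i<1-2\delta$ for some $i\in c$. For such an $i$, (6) gives

$$g_c'\tau_i'<\frac{1-2\delta}{1-\delta}\le1-\delta,$$

so $c$ was weak when $i$ was visited. That visit was not a transfer, so its weak cliques held a total of less than $\delta\tau_i'/4\le\tau_i$. They hold no more at the end of the sweep. Summing over $i$, we obtain

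$$\sum_{c\text{ low}}y_c\le\Theta. \tag{7}$$

For every clique $c$ and every $i\in c$ we have $\tau_i\le1/g_c$. Hence

$$x(c)=\sum_{i\in c}\frac{\tau_i}{\sigma_i}\le\frac1{g_c}\sum_{i\in c}\frac1{\sigma_i}=1.$$

By Chvátal's theorem there is a random stable set $S$ with marginals $x$. If $c$ is not low, then $\tau_i\ge(1-2\delta)/g_c$ for all $i\in c$, and the same calculation gives $x(c)\ge1-2\delta$. The set $S$ misses such a clique with probability $1-x(c)\le2\delta$.

Consider the affine functions $z\mapsto1-z(c)$ on $\mathbb R^n$, for the cliques $c$ that are not low. Choose from among them a basis of their span. It has at most $n+1$ members. If $S$ meets each clique in the basis, then all of these functions vanish at its incidence vector, so $S$ meets every clique that is not low. By the union bound, this fails with probability at most $2\delta(n+1)\le1/32$.

Finally, $\sum_{i\in S}\sigma_i$ has mean $\sum_ix_i\sigma_i=\Theta$. By Markov's inequality it exceeds $3\Theta$ with probability at most $1/3$. With probability at least $1-\frac1{32}-\frac13>\frac12$ neither failure occurs, and then (2) and (7) give $D(y)-f(S)\le3\Theta+\Theta$. □

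**Theorem 5.4.** *For an NMRF with a perfect graph, SBMP converges monotonically to a dual optimal solution from every strictly feasible starting point. After $t$ sweeps,*

$$D(y^t)-f^*\ \le\ R^{1/72}\,e^{-\delta^3t/12}\,\big(D(y^0)-f^*\big).$$

*Proof.* Let $\Gamma$ be the gap at the end of a quiet sweep. By Lemma 5.3, some stable set has $D(y)-f(S)\le4\Theta$, so $\Gamma\le4\Theta$. The gap before the sweep was therefore at least

$$\Gamma+\delta^3\Theta/2\ \ge\ (1+\delta^3/8)\,\Gamma\ \ge\ e^{\delta^3/9}\,\Gamma.$$

No sweep increases the gap. Writing $\Gamma_0$ for its initial value, after $k$ quiet sweeps we have

$$\Gamma\le e^{-\delta^3k/9}\,\Gamma_0. \tag{8}$$

Combining this with Lemma 5.2 gives the stated bound.

It remains to show that the iterates converge. Since $f\ge0$, some MAP is a maximal stable set. For any node $i$, this set contains a node $j$ equal or adjacent to $i$. Take a maximal clique $c$ containing both. By (5) and (2), at all times

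$$\tau_i\le1/g_c\le\sigma_j\le\Gamma. \tag{9}$$

A visit thus moves $y$ by at most $\Gamma$ in the $\ell_1$ norm. These movements have a finite sum, so $y$ converges. The limit is feasible and has value $f^*$. □

For $f\ne0$, take $\delta=1/(128n)$ and the standard start with $F=\max_if_i\le f^*$. The theorem then gives $D(y)\le(1+\varepsilon)f^*$ after $O(n^3\log(n/\varepsilon))$ sweeps.

The class of graphs cannot be enlarged. If $G$ is not perfect, Chvátal's theorem gives weights for which the optimum of (1) exceeds $f^*$.

#### 5.2.2 Recovering the MAP

Decoding a dual solution by complementary slackness can leave some nodes undecided. The beliefs (5) avoid this difficulty. At the end of each sweep, node $i$ records whether $x_i>1/2$. After $t$ sweeps it outputs one if this held in more than half of them, and zero otherwise.

**Theorem 5.5.** *Let $G$ be perfect, and run SBMP from the standard start. Suppose that one stable set $S^*$ outweighs every other by at least $\gamma$, where $0<\gamma\le F$. Then the output is exactly $S^*$ whenever*

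$$t\ \ge\ 37\,\delta^{-3}L,\qquad L=\log(8n^2F/\gamma).$$

*Proof.* At the end of the $k$th quiet sweep, (8) and (9) give

$$4\Theta\le4n\Gamma\le8n^2F\,e^{-\delta^3k/9}.$$

This is less than $\gamma$ when $k>9L/\delta^3$. The event in Lemma 5.3 then implies $f^*-f(S)<\gamma$, and hence $S=S^*$. That event has probability greater than $1/2$, so $x_i>1/2$ for $i\in S^*$ and $x_i<1/2$ for all other nodes.

We have $\log R\le\log(2n)\le L$. By Lemma 5.2, the number of sweeps in which every node records the correct value is at least

$$\frac34t-\frac{L}{8\delta^3}-\frac{9L}{\delta^3}\ >\ \frac t2.\qquad\square$$

Ties can be removed by a standard perturbation, which each node applies to its own weight.

**Corollary 5.6.** *For an NMRF with a perfect graph and integer weights in $[0,W]$, where $W\ge2$, SBMP finds an exact MAP in $O(n^3(n+\log W))$ sweeps. If the MAP is unique, $O(n^3\log(nW))$ sweeps suffice. In both cases the values $y_c$ need only polynomially many bits.*

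*Proof.* Let $\delta$ be the largest power of two not exceeding $1/(128n)$. If the MAP is unique, apply Theorem 5.5 with $F=W$ and $\gamma=1$.

In general, number the nodes $1,\dots,n$ and replace $f_i$ by $2^nf_i+2^{i-1}$. Distinct sets now have distinct weights. The added terms sum to less than $2^n$, so the new optimum is a MAP for the original weights. Apply Theorem 5.5 with $F=2^n(W+1)$ and $\gamma=1$.

For the bit length, take each step $\lambda$ to be a power of two, and remove weight by drawing on one clique at a time. During the $t=\lceil37\delta^{-3}L\rceil$ sweeps, Lemma 5.1 gives $B\ge n\log F-2n\delta^3t$. Every slack is at most $2nF$, so

$$\log(\sigma_j/F)\ \ge\ -2n\delta^3t-n\log(2n)=-O(nL)\qquad\text{for all }j.$$

Since $\tau_i\ge\min_j\sigma_j/n$, the total removed in each visit is a power of two no smaller than $2^{-O(nL)}$. Each $y_c$ is therefore a dyadic rational with $O(nL)$ bits. □

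A sweep takes $O(\sum_c|c|^2)$ arithmetic operations, so the running time is polynomial in the size of the clique factor graph and in $\log W$. A perfect graph may have exponentially many maximal cliques. This affects the cost of a sweep, but it does not affect our bounds on the number of sweeps.

## 6 DISCUSSION

A tight relaxation does not ensure that a monotone local algorithm will reach its optimum. For the clique relaxation and CD2MP, the difference is exactly that between perfect and strongly perfect graphs. This extends the bipartite theorem of Foulds et al. (2011) as far as it can go and answers their conjecture in the negative. Their broader aim can nevertheless be met. SBMP is monotone in the same objective, uses the same variables, and recovers the MAP for every perfect graph in polynomially many sweeps.

Our results are theoretical. We have not tested SBMP experimentally, and its constants were chosen to keep the proofs simple. We do not know whether the exponent three can be reduced. It also remains open whether CD2MP converges at a polynomial rate on strongly perfect graphs, since the constants in Lemma 4.2 are exponential.
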